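\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{FedZeN revisited: A short proof of local quadratic convergence via a single secant identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zeroth-order federated learning a server minimizes the average loss of a pool of clients that can report function values but no derivatives.
FedZeN, due to Maritan, Dey and Schenato, is a Newton-type method for this setting. Its main guarantee is a locally quadratic rate, valid with high probability down to the finite-difference error.
We give a shorter proof of this theorem, with the same constants.
The gradient estimate is written as an averaged Hessian times the error of the iterate, plus a small vector. The quadratic bound, the rule for the Hessian tolerance and the stopping test can all be read off from this one identity.
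As complements, we recover the global linear rate and show that the accuracy of the Hessian estimator, a hypothesis of the original theorem, need not be assumed.
\end{abstract}

\section{Introduction}
In federated learning the training data stay with the clients that own them, and a server coordinates the search for a common model.
Each iteration costs a round of communication, so methods that converge in few iterations are valuable.
Newton's method is the natural candidate, but when the losses are black boxes both the gradient and the Hessian have to be reconstructed from function values.

FedZeN \cite{fedzen} does this by taking central differences along random orthonormal directions, as in \cite{fengwang}, and feeding them to the rank-one Hessian update of Leventhal and Lewis \cite{leventhal}.
Its main result, \cite[Theorem 3]{fedzen}, is a dichotomy. If the gradient estimate is above a threshold, a sufficiently accurate Hessian estimate gives a quadratic step. Otherwise the iterate is already optimal up to the finite-difference error.
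The proof follows the analysis of subsampled Newton methods in \cite{bollapragada}. It bounds the gradient error by a second-order Taylor formula and the Newton residual by a separate integration, and combines the two in an intermediate linear-quadratic theorem. Two further chains of inequalities then relate the gradient estimate to the distance from the minimizer.

We know of no other proof of that theorem, but several works are close.
Linear-quadratic bounds for Newton's method with inexact data are classical \cite[Section 5.4]{kelley}.
Superlinear rates for other derivative-free Newton-type methods are obtained in \cite{doikov} through cubic regularization, and in \cite{liufan} through the Dennis--Mor\'e condition.
The Hessian update with exact curvatures is analyzed in \cite{leventhal,stich}, and the authors of FedZeN later gave non-asymptotic error bounds and query counts for the estimator in \cite{novel}.

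\textbf{Contributions}:
\textit{(i)} We prove \cite[Theorem 3]{fedzen} at full strength from the identity $g=B(x-x^\star)+w$, where $g$ is the gradient estimate, $B$ is the mean of the Hessian between $x$ and the minimizer $x^\star$, and $w$ is small.
The Hessian estimate is compared with $B$, for which the Newton residual is exactly zero. Hence there is no residual to estimate, no second-order Taylor formula and no intermediate theorem.
The complete proof consists of formulas \eqref{eq:secant}--\eqref{eq:bounds}, Lemma~\ref{lem:secant} and the few lines under Theorem~\ref{thm:main}.
\textit{(ii)} The same formulas give the global linear rate, with an explicit remainder (Theorem~\ref{thm:global}).
\textit{(iii)} We replace the hypothesis on the Hessian estimator by an explicit number of search directions, for every value of the finite-difference step (Theorem~\ref{thm:explicit}).
Items \textit{(ii)} and \textit{(iii)} are not used in \textit{(i)}.

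The original proof is elementary too, and the gain lies in using fewer steps rather than a new tool.
The averaged Hessian is a textbook device for exact methods \cite[Section 1.2]{nesterov}, and the bound that we prove for $w$ is the known one for central differences \cite[Theorem 2.2]{berahas}.

\textbf{Notation}: $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\norm{\cdot}_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We write $I_d$ for the identity and $[n]=\{1,\dots,n\}$.

\section{Problem Formulation}
Client $i\in[n]$ holds a loss $f_i:\mathbb{R}^d\to\mathbb{R}$, and the goal is to find the minimizer $x^\star$ of $f=\frac1n\sum_{i=1}^n f_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass:f}
The function $f$ is of class $C^2$, and there are $m,L_1,L_2>0$ such that, for all $x,y\in\mathbb{R}^d$,
\begin{gather*}
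mI_d\preceq\nabla^2f(x)\preceq L_1I_d,\\
\norm{\nabla^2f(x)-\nabla^2f(y)}\le L_2\norm{x-y}.
\end{gather*}
\end{assumption}

In \cite{fedzen} $f$ is also required to be $L_0$-Lipschitz on $\mathbb{R}^d$. We drop this condition, since no strongly convex function satisfies it.

Given a base point $x$, put
\begin{equation*}
e=x-x^\star,\quad A=\nabla^2f(x),\quad B(h)=\int_0^1\nabla^2f(x+th)\,dt .
\end{equation*}
The fundamental theorem of calculus gives the secant identity
\begin{equation}\label{eq:secant}
\nabla f(x+h)=\nabla f(x)+B(h)h,
\end{equation}
and averaging Assumption~\ref{ass:f} over $t$ gives
\begin{equation}\label{eq:bounds}
mI_d\preceq B(h)\preceq L_1I_d,\qquad \norm{B(h)-A}\le\tfrac{L_2}{2}\norm{h}.
\end{equation}

\section{Zeroth-order Oracles}
We recall the estimators of \cite{fedzen}, at a point $x$ and with finite-difference step $\mu>0$.

\subsection{Incremental Hessian estimator}
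Starting from a symmetric $H^0$, the unit directions $u_1,\dots,u_r$ are processed one at a time:
\begin{gather}
H^j=H^{j-1}+\left(b(u_j)-u_j^TH^{j-1}u_j\right)u_ju_j^T,\label{eq:H}\\
b(u)=\frac{f(x+\mu u)-2f(x)+f(x-\mu u)}{\mu^2}.\nonumber
\end{gather}

\subsection{Stiefel sampling}
The directions are drawn in independent blocks. Each block is a uniformly distributed orthonormal family of $d$ vectors, except that the last block may be shorter. Thus every direction is uniform on the unit sphere. FedZeN takes $r\ge d$, so that $u_1,\dots,u_d$ form an orthonormal basis.

\subsection{Gradient estimator}
The first block provides
\begin{equation}\label{eq:g}
g(x)=\sum_{j=1}^d\frac{f(x+\mu u_j)-f(x-\mu u_j)}{2\mu}\,u_j .
\end{equation}
The threshold used in \cite{fedzen} will be denoted by
\begin{equation*}
\tau=dL_2\mu^2/6 .
\end{equation*}

\begin{lemma}[Secant form of the gradient estimator]\label{lem:secant}
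Let $B=B(-e)$. Then $\nabla f(x)=Be$ and, for every orthonormal basis $u_1,\dots,u_d$,
\begin{equation*}
g(x)=Be+w,\qquad \norm{w}\le \sqrt d\,L_2\mu^2/6\le\tau .
\end{equation*}
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:secant} with $h=-e$, so $w=g(x)-\nabla f(x)$.
For $u=u_j$, the coordinate $u^Tg(x)$ is the mean of $u^T\nabla f(x+su)$ over $s\in[-\mu,\mu]$, while $s\,u^TAu$ has mean zero. By \eqref{eq:secant} and \eqref{eq:bounds},
\begin{equation*}
|u^Tw|=\left|\frac1{2\mu}\int_{-\mu}^{\mu}s\,u^T\big(B(su)-A\big)u\,ds\right|\le\frac{L_2\mu^2}{6},
\end{equation*}
because the integrand is at most $L_2s^2/2$ in modulus. Now sum the squares of the $d$ coordinates.
\end{proof}

\section{Federated Hessian estimation}
At iteration $k$ of FedZeN all nodes draw the same fresh directions from a shared seed; we treat these draws as truly random. Each client returns the finite differences of its own loss at $x_k$, and the server averages them.
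Finite differences are linear in the function. The server therefore obtains exactly $g_k=g(x_k)$ and the matrices $H_k^j$ generated by \eqref{eq:H} at $x_k$, where $H_k^0$ is the last estimate of the previous iteration and $H_1^0$ is any symmetric matrix.

Given $0<\lambda_{\min}<\lambda_{\max}$, the server clips the eigenvalues of $H_k^r$ to $[\lambda_{\min},\lambda_{\max}]$ and calls $Z_k$ the inverse of the result. Thus
\begin{equation}\label{eq:Z}
\lambda_{\max}^{-1}I_d\preceq Z_k\preceq\lambda_{\min}^{-1}I_d .
\end{equation}
The new iterate is
\begin{equation*}
x_{k+1}=x_k-\alpha Z_kg_k .
\end{equation*}

\section{Convergence analysis}
In this section $e$, $A$, $B$ and $w$ refer to the base point $x=x_k$. We begin with the global rate, \cite[Theorem 1]{fedzen}, on which the local result does not depend.

\begin{theorem}[Global linear convergence]\label{thm:global}
Let $0<\alpha\le2\lambda_{\min}/L_1$. Put $c=\alpha L_1/(2\lambda_{\min})$, $\gamma=2m\alpha(1-c)/\lambda_{\max}$ and $\Delta_k=f(x_k)-f(x^\star)$. For every realization of the directions,
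\begin{equation*}
\Delta_{k+1}\le(1-\gamma)\Delta_k+\frac{\alpha\tau}{\lambda_{\min}}\big(|2c-1|\norm{\nabla f(x_k)}+c\tau\big).
\end{equation*}
The last term is $O(\mu^2)$ wherever $\norm{\nabla f(x_k)}\le L_0$. The largest $\gamma$ is $m\lambda_{\min}/(L_1\lambda_{\max})$. It is attained at $\alpha=\lambda_{\min}/L_1$, where the last term equals $\tau^2/(2L_1)$.
\end{theorem}

\begin{proof}
Let $p=\nabla f(x_k)$. Integrating \eqref{eq:secant} along a segment and using \eqref{eq:bounds},
\begin{equation*}
\tfrac m2\norm{h}^2\le f(x_k+h)-f(x_k)-p^Th\le\tfrac{L_1}2\norm{h}^2 .
\end{equation*}
The lower bound at $h=-e$ gives $\Delta_k\le p^Te-\frac m2\norm{e}^2\le\norm{p}^2/(2m)$. The upper bound at $h=-\alpha Z_kg_k$, with $Z_k^2\preceq Z_k/\lambda_{\min}$ and $g_k=p+w$, gives
\begin{align*}
&(\Delta_{k+1}-\Delta_k)/\alpha\le-p^TZ_kg_k+c\,g_k^TZ_kg_k\\
&\quad=-(1-c)\,p^TZ_kp+(2c-1)\,p^TZ_kw+c\,w^TZ_kw .
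\end{align*}
Here $c\le1$ and $p^TZ_kp\ge2m\Delta_k/\lambda_{\max}$. Bounding the other two terms by \eqref{eq:Z} and $\norm{w}\le\tau$ proves the inequality. Finally, $\gamma$ is proportional to $c(1-c)$, which is largest at $c=1/2$.
\end{proof}

The local theorem of \cite{fedzen} is stated under the following hypothesis, which is Assumption 3 there.

\begin{assumption}[Hessian accuracy]\label{ass:H}
For each symmetric starting matrix, $\epsilon>0$ and $\delta\in(0,1)$ there are thresholds $\bar\mu(\epsilon,\delta)$ and $\bar r(\epsilon,\delta,\mu)$ such that
$\mathbb{P}(\norm{H_k^r-\nabla^2f(x_k)}\ge\epsilon)\le\delta$
whenever $\mu\le\bar\mu$ and $r\ge\bar r$.
\end{assumption}

When the tolerance is chosen from the data, the probability is understood given the information available at that moment. We can now state and prove \cite[Theorem 3]{fedzen}.

\begin{theorem}[Local quadratic convergence w.h.p.]\label{thm:main}
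Let $\alpha=1$, and let the clipping be inactive, that is, $Z_k^{-1}=H_k^r$.
\begin{itemize}
\item Suppose that $\norm{g_k}>\tau$ and $0<\epsilon_k\le(\norm{g_k}-\tau)/L_1$. Every realization with $\norm{H_k^r-\nabla^2f(x_k)}\le\epsilon_k$ satisfies
\begin{equation}\label{eq:quadratic}
\norm{x_{k+1}-x^\star}\le\frac{L_2+2}{2\lambda_{\min}}\norm{x_k-x^\star}^2+\frac{\tau}{\lambda_{\min}},
\end{equation}
where the last term is $O(\mu^2)$. In particular, if $\mu$ and $r$ meet the thresholds of Assumption~\ref{ass:H} for $(\epsilon_k,\delta)$, then \eqref{eq:quadratic} holds with probability at least $1-\delta$.
\item Suppose that $\norm{g_k}\le\tau$. Then
\begin{equation*}
\norm{x_k-x^\star}\le\frac{2\tau}{m}=\frac{dL_2\mu^2}{3m}.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
Since $g_k=Be+w$ with $mI_d\preceq B\preceq L_1I_d$ and $\norm{w}\le\tau$,
\begin{gather}
m\norm{e}-\tau\le\norm{g_k}\le L_1\norm{e}+\tau,\label{eq:sandwich}\\
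x_{k+1}-x^\star=Z_k\big((Z_k^{-1}-B)e-w\big).\label{eq:step}
\end{gather}
The left half of \eqref{eq:sandwich} proves the second case. In the first case the right half gives $\epsilon_k\le\norm{e}$, so $\norm{Z_k^{-1}-B}\le(1+L_2/2)\norm{e}$ by \eqref{eq:bounds}. Taking norms in \eqref{eq:step}, with $\norm{Z_k}\le1/\lambda_{\min}$, gives \eqref{eq:quadratic}.
\end{proof}

\begin{remark}
Nothing is lost by skipping the linear-quadratic bound \cite[Theorem 2]{fedzen}. For $\alpha=1$, \eqref{eq:sandwich} and \eqref{eq:step} hold whether or not the clipping is active, and \eqref{eq:step} with \eqref{eq:bounds} gives
\begin{equation}\label{eq:linquad}
\lambda_{\min}\norm{x_{k+1}-x^\star}\le\norm{Z_k^{-1}-A}\norm{e}+\tfrac{L_2}2\norm{e}^2+\tau .
\end{equation}
For $Z_k^{-1}=H_k^r$ this is that theorem.
\end{remark}

\section{Number of search directions}
The proof of the main theorem is complete, and this section goes beyond its statement.
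Assumption~\ref{ass:H} requires $\mu\le\bar\mu(\epsilon_k,\delta)$, a condition left implicit in \cite[Theorem 3]{fedzen} that may fail for fixed $\mu$ as $\epsilon_k$ decreases. We now remove both the assumption and this condition.

The next lemma is the projection argument of \cite{leventhal,stich}, applied to a whole block at once and with inexact curvatures. Non-asymptotic bounds for this estimator are the subject of \cite{novel}; we claim no priority over them and have not compared the constants. Put
\begin{equation*}
\theta=\frac{2}{d(d+2)},\qquad \xi=\frac{L_2\mu}{3}.
\end{equation*}

\begin{lemma}[Error of the Hessian estimator]\label{lem:H}
For fixed $x$, symmetric $H^0$ and $r\ge0$, the update \eqref{eq:H} with Stiefel sampling satisfies
\begin{equation*}
\mathbb{E}\norm{H^r-A}_F^2\le\exp(-\theta r)\norm{H^0-A}_F^2+\xi^2/\theta .
\end{equation*}
\end{lemma}

\begin{proof}
For a unit vector $u$, \eqref{eq:secant} gives
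\begin{align*}
\mu^2b(u)&=\int_0^\mu u^T\big(\nabla f(x+su)-\nabla f(x-su)\big)\,ds\\
&=\int_{-\mu}^{\mu}|s|\,u^TB(su)u\,ds ,
\end{align*}
so $|b(u)-u^TAu|\le\xi$ by \eqref{eq:bounds}.

Let $M$ and $M'$ be the errors $H-A$ before and after a block $v_1,\dots,v_q$. The matrices $v_jv_j^T$ are orthonormal for the Frobenius inner product. The $j$-th update replaces the coordinate of the error along $v_jv_j^T$ by $b(v_j)-v_j^TAv_j$ and changes nothing orthogonal to it. Hence
\begin{equation*}
\norm{M'}_F^2\le\norm{M}_F^2-\sum_{j=1}^q(v_j^TMv_j)^2+q\xi^2 .
\end{equation*}
Given $M$, each $v_j$ has the law of $z/\norm{z}$ with $z\sim\mathcal N(0,I_d)$. Since $z/\norm{z}$ is independent of $\norm{z}$, for fixed $M$ we get
\begin{equation*}
\mathbb{E}(v_j^TMv_j)^2=\frac{\mathbb{E}(z^TMz)^2}{\mathbb{E}\norm{z}^4}=\frac{2\norm{M}_F^2+(\operatorname{tr}M)^2}{d(d+2)},
\end{equation*}
which is at least $\theta\norm{M}_F^2$. Therefore
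\begin{equation*}
\mathbb{E}\norm{M'}_F^2-\xi^2/\theta\le(1-q\theta)\big(\mathbb{E}\norm{M}_F^2-\xi^2/\theta\big).
\end{equation*}
Iterate over the blocks and use $0<1-q\theta\le\exp(-q\theta)$.
\end{proof}

\begin{theorem}[Quadratic bound without Assumption~\ref{ass:H}]\label{thm:explicit}
Let $\alpha=1$, $\mu>0$ and $\delta\in(0,1)$. Suppose that the clipping is inactive, or that $[m,L_1]\subseteq[\lambda_{\min},\lambda_{\max}]$.
After the first block of iteration $k$, if $\norm{g_k}>\tau$, choose $\epsilon_k$ as in Theorem~\ref{thm:main}, put
\begin{gather*}
\sigma=\xi\sqrt{2/(\theta\delta)},\qquad \zeta=\max(\epsilon_k,\sigma),\\
D=\norm{H_k^d}_F+\sqrt d\,L_1,
\end{gather*}
and choose $r\ge d$ with $\theta(r-d)\ge\log\big(2D^2/(\delta\zeta^2)\big)$.
Then, with probability at least $1-\delta$ over the remaining directions,
\begin{equation*}
\norm{x_{k+1}-x^\star}\le\frac{L_2+2}{2\lambda_{\min}}\norm{x_k-x^\star}^2+\frac{\tau+\sigma^2/4}{\lambda_{\min}} .
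\end{equation*}
For fixed $\delta$ the last term is $O(\mu^2)$.
\end{theorem}

\begin{proof}
Condition on everything up to the choice of $r$. The remaining $r-d$ directions are fresh and $\norm{H_k^d-A}_F\le D$. Lemma~\ref{lem:H}, started at $H_k^d$, and Markov's inequality give
\begin{equation*}
\mathbb{P}\big(\norm{H_k^r-A}_F\ge\zeta\big)\le\frac{\delta\zeta^2/2+\delta\sigma^2/2}{\zeta^2}\le\delta .
\end{equation*}

Next, $\norm{Z_k^{-1}-A}_F\le\norm{H_k^r-A}_F$. This is trivial if the clipping is inactive. Otherwise, in an orthonormal eigenbasis of $H_k^r$ the diagonal entries of $A$ lie in $[m,L_1]\subseteq[\lambda_{\min},\lambda_{\max}]$. Clipping cannot move the diagonal entries of $H_k^r$ away from them, and it leaves the other entries unchanged. (A similar projection is used in FedNL \cite{fednl}.)

Thus $\norm{Z_k^{-1}-A}\le\zeta$ with probability at least $1-\delta$. We have $\epsilon_k\le\norm{e}$ by \eqref{eq:sandwich}, and $\sigma\norm{e}\le\norm{e}^2+\sigma^2/4$. Hence $\zeta\norm{e}\le\norm{e}^2+\sigma^2/4$, and \eqref{eq:linquad} gives the claim.
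\end{proof}

\begin{remark}
If $\mu\le3\epsilon_k\sqrt{\delta/(d(d+2))}/L_2$, then $\zeta=\epsilon_k$. The first display of the proof is valid for any positive tolerance, so it establishes Assumption~\ref{ass:H} with explicit thresholds.
\end{remark}

\section{Conclusions}
Up to an error of order $\mu^2$, the gradient estimate of FedZeN is an averaged Hessian applied to $x_k-x^\star$. The lower spectral bound of this matrix gives the stopping test, its upper spectral bound justifies the Hessian tolerance, and its distance from $\nabla^2f(x_k)$ gives the quadratic rate. This proves the main theorem of \cite{fedzen} with its original constants. The same secant identity also controls the curvature measurements, which leads to a version of the theorem with no hypothesis on the Hessian estimator.

\begin{thebibliography}{12}

\bibitem{fedzen}
A.~Maritan, S.~Dey, and L.~Schenato, ``FedZeN: Towards superlinear zeroth-order federated learning via incremental Hessian estimation,'' arXiv:2309.17174, 2023.

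\bibitem{fengwang}
Y.~Feng and T.~Wang, ``Stochastic zeroth-order gradient and Hessian estimators: Variance reduction and refined bias bounds,'' \emph{Information and Inference}, vol.~12, 2023.

\bibitem{leventhal}
D.~Leventhal and A.~S. Lewis, ``Randomized Hessian estimation and directional search,'' \emph{Optimization}, vol.~60, 2011.

\bibitem{bollapragada}
R.~Bollapragada, R.~H. Byrd, and J.~Nocedal, ``Exact and inexact subsampled Newton methods for optimization,'' \emph{IMA Journal of Numerical Analysis}, vol.~39, 2019.

\bibitem{kelley}
C.~T. Kelley, \emph{Iterative Methods for Linear and Nonlinear Equations}. SIAM, 1995.

\bibitem{doikov}
N.~Doikov and G.~N. Grapiglia, ``First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians,'' arXiv:2309.02412, 2023.

\bibitem{liufan}
Z.~Liu and J.~Fan, ``A unified zeroth-order proximal Newton-type framework for composite optimization,'' arXiv:2605.06016, 2026.

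\bibitem{stich}
S.~U. Stich, C.~L. M\"uller, and B.~G\"artner, ``Variable metric random pursuit,'' arXiv:1210.5114, 2012.

\bibitem{novel}
A.~Maritan, L.~Schenato, and S.~Dey, ``Novel bounds for incremental Hessian estimation with application to zeroth-order federated learning,'' \emph{IEEE Open Journal of Control Systems}, vol.~3, 2024.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{berahas}
A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg, ``A theoretical and empirical comparison of gradient approximations in derivative-free optimization,'' \emph{Foundations of Computational Mathematics}, vol.~22, 2022, arXiv:1905.01332.

\bibitem{fednl}
M.~Safaryan, R.~Islamov, X.~Qian, and P.~Richt\'arik, ``FedNL: Making Newton-type methods applicable to federated learning,'' arXiv:2106.02969, 2021.

\end{thebibliography}

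\end{document}
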